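# Tight Bounds on the Expected Cost of Nested k-Edge Connected Multi-subgraphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a complete graph with non-negative edge costs and a horizon $K$, we look for multi-subgraphs $H_1\subseteq H_2\subseteq\dots\subseteq H_K$ such that each $H_k$ is $k$-edge connected and nearly as cheap as the best network designed for that $k$ alone. For a single $k$, a guarantee of $1+O(1/k)$ is known. We show that, for nested networks and expected cost, the best possible guarantee is $1+\Theta(\sqrt{\log k}/k)$. The upper bound is attained by a randomized algorithm that runs in time polynomial in the input size and $K$. It holds in expectation for each $k$, relative to the linear programming relaxation. The lower bound holds for all deterministic or randomized nested solutions, whatever the running time. For the total cost of the $K$ networks, the same order is tight for deterministic solutions. The main structural step is that one laminar family represents every cut of a graph, up to an error proportional to the amount by which the cut exceeds the edge connectivity.

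## 1 Introduction

A reliable network is often built in stages. Its owner first connects the centres, later adds links so that one failure can be survived, later still two failures, and so on. Cables already laid stay where they are, and the level at which the upgrades will stop is seldom known at the outset. A good plan should therefore be nearly optimal at whichever stage it is stopped. In this paper we determine how much this requirement costs.

### 1.1 Multi-kEC and Nested Multi-kEC Problems

Let $G=(V,E)$ be a complete graph with non-negative edge costs $c\in\mathbb R^E$. For $\emptyset\ne S\subsetneq V$, the cut $\delta(S)$ is the set of edges with exactly one end in $S$. We write $w(F)$ for $\sum_{e\in F}w_e$, and call $w\in\mathbb R^E_{\ge0}$ *$k$-connected* if $w(\delta(S))\ge k$ for every cut. A multi-subgraph is identified with its integer vector of edge multiplicities. Logarithms are to base 2, and all constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

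Problem *multi-kEC* asks for a cheapest $k$-connected integer vector. Its optimal value is denoted by $opt_k$. Let
$$\lambda=\min\{cx:\ x\in\mathbb R^E_{\ge0}\text{ is 1-connected}\}.\tag{1}$$
The linear programming (LP) relaxation of multi-kEC then has value $k\lambda\le opt_k$.

A *nested solution* with horizon $K$ is a sequence of integer vectors $H_1\le H_2\le\dots\le H_K$ in which $H_k$ is $k$-connected.

Our starting point is the algorithm of Boyd and Cameron [2], which for multi-kEC has the same guarantee as that of Goemans and Bertsimas [5]. It takes $\lceil k/2\rceil$ copies of a minimum spanning tree and $\lfloor k/2\rfloor$ copies of a $T$-join, at a cost of at most $(\frac32+\frac1{2k})k\lambda$. Neither the tree nor the join depends on $k$, so these solutions are nested.

Much better guarantees have since been found for a single $k$. Karlin, Klein, Oveis Gharan and Zhang [11] obtained $1+O(1/\sqrt k)$. Hershkowitz, Klein and Zenklusen [7] obtained $1+O(1/k)$, as conjectured by Pritchard [18]. Kumar and Swamy [14] and Nutov [17] reduced this to $1+2/k$ for even $k$ and $1+3/k$ for odd $k$. These algorithms start afresh for each $k$. It is natural to ask how much of the improvement can be kept if the solutions must again be nested.

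We give a randomized algorithm whose nested solution satisfies
$$\mathbb E[cH_k]\le\Big(k+O\big(\sqrt{\log(k+1)}\big)\Big)\lambda\qquad\text{for each }k\le K$$
(Theorem 3). We also give instances on which every random nested solution has $\mathbb E[cH_k]\ge(1+\Omega(\sqrt{\log k}/k))\,opt_k$ for some $k$ in a prescribed range $m<k\le2m$ (Theorem 4). The upper bound concerns the expectation at each $k$. We do not claim that one outcome meets it for all $k$ at once.

Repeated bisection with the known rounding theorem loses a constant amount of connectivity at each of $\log k$ levels. Our main task is to make the errors of different levels cancel as in a random walk. We must then repair the deficient cuts without a union bound, and using only edges that were going to be bought later.

### 1.2 Related Problems and Overview

Nested solutions have been studied for several other problems by Lin, Nagarajan, Rajaraman and Williamson [15]. The random offset in our algorithm is a standard device in that area. The incremental network design problems of [4, 9] add one edge per period and sum an objective over time. We treat the corresponding cumulative objective in Section 5.

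Our structural lemmas concern near-minimum cuts, whose polygon representation is due to Benczúr [1]. The closest result to Lemma 4 is that of Klein, Olver and Yeoh [12], who use laminar families to construct trees that are thin on near-minimum cuts. We need a two-sided estimate with error proportional to the slack of the cut. Charging each edge for a bounded number of cut events is an idea of Karlin, Klein and Oveis Gharan [10], and local repair of a random network is used in [11]. The function $\sqrt{\log k}$ comes from the theory of irregularities of distribution [3, 6].

Section 2 contains the background on rounding. Section 3 contains the lemmas on near-minimum cuts. In Section 4 we present the algorithm and a family of examples showing that its guarantee is tight. In Section 5 we apply the results to cumulative cost and to Steiner multi-kEC.

## 2 Rounding, Balanced Signs, and Discrepancy

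**Theorem 1 (Kumar and Swamy [14], Theorem 1.1)** *Given a $k$-edge connected multigraph with non-negative edge costs, $k\ge4$, one can find in polynomial time a $(k-3)$-edge connected spanning subgraph of cost at most $\min\{cx: x\text{ is }k\text{-connected},\ 0\le x\le1\}$.*

**Lemma 1** *Let $w$ be $k$-connected, with $k$ an integer. There is a $(k-3)$-connected integer vector $z$ with $\lfloor w\rfloor\le z\le\lceil w\rceil$ and $cz\le cw$.*

**Proof:** For $k\le3$ take $\lfloor w\rfloor$. Otherwise give each edge $e$ exactly $\lfloor w_e\rfloor$ free copies, and one copy of cost $c_e$ if $w_e$ is fractional. Apply Theorem 1, and add any free copies that were not chosen. ∎

We call $z$ a *rounding* of $w$. If $w$ lies between two integer vectors, then so does $z$.

**Lemma 2** *Let $a<b$ and $d$ be integers. Let $z_a\le z_b$ be integer vectors that are $(a-d)$-connected and $(b-d)$-connected, respectively. There are integer vectors $z_a\le z_{a+1}\le\dots\le z_b$ such that $z_t$ is $(t-d-3\lceil\log(b-a)\rceil)$-connected and*
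$$cz_t\le\tfrac{b-t}{b-a}\,cz_a+\tfrac{t-a}{b-a}\,cz_b .$$

**Proof:** If $b-a\ge2$, let $t=\lfloor(a+b)/2\rfloor$. Let $z_t$ be a rounding of the $(t-d)$-connected vector $\frac{b-t}{b-a}z_a+\frac{t-a}{b-a}z_b$. Apply induction to both halves, with $d+3$ in place of $d$. ∎

The next lemma uses the counting argument of Jain [8]. A closely related additive bound for paths in a tree appears in [13].

**Lemma 3** *Given a laminar family $\mathcal L$ on $V$ and a multiset $F$ of edges, one can find in polynomial time $\xi\in\{-1,1\}^F$ with $|\xi(F\cap\delta(A))|\le9$ for all $A\in\mathcal L$.*

**Proof:** Let $n_A=|F\cap\delta(A)|$. Consider the vectors $x\in[0,1]^F$ with
$$\lfloor n_A/2\rfloor\le x(F\cap\delta(A))\le\lceil n_A/2\rceil\qquad(A\in\mathcal L).$$
The all-$\frac12$ vector is feasible. Repeatedly move to an extreme point, fix its integer coordinates, and drop the constraints of each set whose cut has at most four fractional edges.

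Suppose an extreme point has $f\ge1$ fractional edges and nothing can be dropped. Then there are $f$ tight sets whose cuts are linearly independent on the fractional edges. In the forest they form, let $p$ sets be leaves and let $q$ sets have exactly one child, so that $f<2p+q$. Give each end of a fractional edge to the smallest of these sets containing it, if there is one.

A leaf receives at least five ends. If $A'$ is the only child of $A$, their cuts differ on the fractional edges and have integer $x$-values. They therefore differ in at least two fractional edges, each with an end in $A\setminus A'$. Hence $2f\ge5p+2q>2f$, a contradiction.

The process thus ends with an integer $x$ satisfying $|x(F\cap\delta(A))-n_A/2|\le4+\frac12$. Take $\xi=2x-1$. ∎

The following theorem is needed only for the lower bound.

**Theorem 2 (Halász [6]; see also [19])** *There is a constant $\gamma>0$ such that every set $\Pi$ of $p$ points in $[0,1]^2$, with $p$ sufficiently large, satisfies*
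$$\int_0^1\!\!\int_0^1\Big|\,|\Pi\cap([0,u]\times[0,v])|-puv\,\Big|\,du\,dv\ \ge\ \gamma\sqrt{\log p}.$$

## 3 Near-Minimum Cuts

Throughout this section, $Z$ is a $\kappa$-edge connected multigraph on $V$, with $\kappa$ a positive integer. Parallel edges are regarded as distinct, and all edge sets are taken in $Z$. We write $[F]$ for the incidence vector of $F$, $E(X,Y)$ for the set of edges between disjoint sets $X$ and $Y$, and $e(X,Y)=|E(X,Y)|$.

The *slack* of a nonempty proper subset $S$ of $V$ is $\sigma(S)=|\delta(S)|-\kappa\ge0$. A set $S$ *splits* $A$ if $A\cap S$ and $A\setminus S$ are both nonempty. It *crosses* $A$ if it splits both $A$ and $V\setminus A$. Fix a vertex $r$, and call a nonempty subset of $V\setminus\{r\}$ a *shore*. Each cut is $\delta(S)$ for a shore $S$.

The following standard relations hold whenever every set whose slack appears is nonempty and proper:
$$\sigma(X\cap Y)+\sigma(X\cup Y)\le\sigma(X)+\sigma(Y),\tag{2}$$
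$$\sigma(X\setminus Y)+\sigma(Y\setminus X)+2e(X\cap Y,V\setminus(X\cup Y))=\sigma(X)+\sigma(Y).\tag{3}$$
For disjoint $X$ and $Y$ we also have
$$2[E(X,Y)]=[\delta(X)]+[\delta(Y)]-[\delta(X\cup Y)],\qquad 2e(X,Y)=\kappa+\sigma(X)+\sigma(Y)-\sigma(X\cup Y).\tag{4}$$

The cuts of slack at most $\kappa$ can be listed in polynomial time [16]. The constructions below involve only such cuts, and so take polynomial time.

**Lemma 4** *There is a laminar family $\mathcal L$ of shores, each of slack at most $\kappa/10$, with the following properties.*

*(a) For every shore $S$ there is a vector $h_S=\sum_{A\in\mathcal L}\beta_A[\delta(A)]$ with $\sum_A|\beta_A|\le7$ and*
$$\|[\delta(S)]-h_S\|_1\le161\,\sigma(S).$$
*For $S\in\mathcal L$ we take $h_S=[\delta(S)]$.*

*(b) If $s\le\kappa/40$ is one of $1,4,16,\dots$, then every shore of slack at most $s$ belongs to $\mathcal L$ or crosses a member of slack at most $s$.*

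**Proof:** We build a family that is closed under complementation and has no two crossing members. Its shores will form $\mathcal L$. There is one stage for each $s=0,1,4,16,\dots$ with $s\le\kappa/40$. At the start of stage $s$, all members have slack at most $s$. In each of the following steps we add sets, with their complements, for as long as this creates no crossing:

1. sets of slack at most $s$, giving $\mathcal L_1$;
2. sets of slack at most $3s$, giving $\mathcal L_2$;
3. sets of slack at most $4s$ that are unions of two disjoint members of $\mathcal L_2$, giving $\mathcal L_3$.

Step 1 ensures (b). For (a), we may take $h_S=0$ if $\sigma(S)>\kappa/160$. Otherwise, consider the first stage with $s\ge\sigma(S)$, so that $s\le4\sigma(S)$. We may assume that $S$ crosses some $A_0\in\mathcal L_1$.

Write $F(A)=E(A\cap S,A\setminus S)$. By (4), the disjoint subsets $F(A_0)$ and $F(V\setminus A_0)$ of $\delta(S)$ each have at least $(\kappa-s)/2$ edges. Thus each has at most $(\kappa+3s)/2$ edges, and together they omit at most $2s$ edges of $\delta(S)$. We approximate $[F(A_0)]$; the other set is treated in the same way.

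Let $A\subseteq A_0$ be a minimal member of $\mathcal L_2$ split by $S$. By (4), $|F(A)|\ge(\kappa-3s)/2$, so $|F(A_0)\setminus F(A)|\le3s$. Again by (4),
$$\sigma(A\cap S)+\sigma(A\setminus S)=2|F(A)|-\kappa+\sigma(A)\le6s.$$
Name these two sets $X$ and $Y$ so that $\sigma(X)\le3s$. Since $A$ crosses $S$, relations (2) and (3) give $\sigma(Y)\le4s$. Let $\bar A=V\setminus A$. By the minimality of $A$, every member of $\mathcal L_2$ is, up to complementation, contained in $X$, $Y$ or $\bar A$. Hence neither $X$ nor $Y$ crosses a member of $\mathcal L_2$, and $X\in\mathcal L_2$.

*Case 1: $Y\in\mathcal L_3$.* Then (4) expresses $[F(A)]$ exactly.

*Case 2: $Y\notin\mathcal L_3$.* The set $V\setminus Y=X\cup\bar A$ was eligible in step 3. It therefore crosses a set $U=U_1\cup U_2$ added in that step, where $U_1,U_2\in\mathcal L_2$ are disjoint. The set $U$ splits $Y$ and crosses neither $X$ nor $\bar A$, so it splits neither of them. Thus $U=X_0\cup Y_0$, where $X_0\in\{X,\bar A\}$ and $\emptyset\ne Y_0\subsetneq Y$. A set $U_i$ meeting both $X_0$ and $Y_0$ would cross $Y$. Hence $\{U_1,U_2\}=\{X_0,Y_0\}$, and (4) expresses $[E(X_0,Y_0)]$ exactly.

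By (4), $e(X_0,Y_0)\ge(\kappa-4s)/2$ and $e(X_0,Y)\le(\kappa+7s)/2$. We have therefore approximated $[E(X_0,Y)]$ to within $11s/2$. If $X_0=X$, this vector is $[F(A)]$. If $X_0=\bar A$, use
$$[F(A)]=[\delta(X)]-[\delta(\bar A)]+[E(\bar A,Y)].$$

In both cases, the absolute values of the coefficients sum to at most $7/2$. Adding the approximations for the two sides gives a coefficient sum of at most 7 and an error of at most $2s+2(3s+11s/2)=19s\le76\sigma(S)$. ∎

We next show that each edge need only watch a bounded number of cuts. A *$q$-pair* consists of disjoint shores $X,Y$ such that $X$, $Y$ and $X\cup Y$ all have slack at most $q$. By (4), it satisfies $(\kappa-q)/2\le e(X,Y)\le\kappa/2+q$.

**Lemma 5** *Let $\kappa>10q$. Every $q$-pair $(X,Y)$ has a* core *$R\subseteq E(X,Y)$, omitting at most $4q$ edges of $E(X,Y)$, such that the following hold for each $uv\in R$ with $u\in X$ and $v\in Y$.*

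*(a) A shore of slack at most $q$ that contains $u$ but not $v$ is disjoint from $Y$.*

*(b) Every $q$-pair $(X',Y')$ with $uv\in E(X',Y')$ satisfies $|E(X,Y)\,\triangle\,E(X',Y')|\le4q$.*

**Proof:** Let $\mathcal Y$ consist of the shores $U\subseteq Y$ with $\sigma(U)\le2q$ and $e(X,U)\ge\kappa/2-q$. It contains $Y$. Any two members satisfy $e(X,U\cap U')\ge\kappa/2-3q>2q$, so by (3) one contains the other. Let $Y^*$ be the smallest member, define $X^*$ symmetrically, and put $R=E(X^*,Y^*)$. Each of the two restrictions removes at most $2q$ edges.

Let $X'$ be as in (a), and suppose $U=X'\cap Y$ is nonempty. By (2), both $U$ and $X'\cap(X\cup Y)$ have slack at most $2q$. By (4), $e(X'\cap X,U)\ge\kappa/2-q$. Thus $U\in\mathcal Y$, which is impossible since $v\in Y^*\setminus U$.

For (b), assume $u\in X'$ and $v\in Y'$. By (a) and its symmetric version, $X'\cap Y=Y'\cap X=\emptyset$. Therefore $(X\cup Y)\cap(X'\cup Y')$ is the union of $X\cap X'$ and $Y\cap Y'$. Its slack is at most $2q$, so by (4) the two edge sets share at least $\kappa/2-q$ edges. Each has at most $2q$ further edges. ∎

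**Lemma 6** *Let $\kappa>40s$. Each edge can be assigned at most five* test shores*, of slack at most $4s$, so that the following holds. Let $S$ be a shore of slack at most $s$ that crosses another such shore. Then $\delta(S)$ contains cores $R_1,R_2$ of $4s$-pairs, possibly equal, such that for all $e_1\in R_1$ and $e_2\in R_2$, the vector $[\delta(S)]$ is within $\ell_1$-distance $34s$ of a linear combination, with coefficients in $[-1,1]$, of the cuts of the test shores of $e_1$ and $e_2$.*

**Proof:** For an edge $uv$, choose each of the following whenever it exists:

- an inclusion-wise maximal shore $S_{uv}$ of slack at most $s$ containing $u$ but not $v$;
- the corresponding shore $S_{vu}$;
- the shores $X$, $Y$ and $X\cup Y$ of one $4s$-pair with $uv\in E(X,Y)$.

Let $S$ cross the shore $A$, where $\sigma(A)\le s$, and put $Y_1=A\setminus S$. By (2) and (3), both $Y_1$ and $S\cup Y_1$ have slack at most $2s$. Let $R_1$ be the core of $(S,Y_1)$, regarded as a $4s$-pair. If $S_{uv}=S$ for every $uv\in R_1$ with $u\in S$, take $R_2=R_1$.

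Otherwise, choose such an edge with $S_{uv}\ne S$. By maximality, $Y_2=S_{uv}\setminus S$ is nonempty. By Lemma 5(a) it is disjoint from $Y_1$, and by (2) we have $\sigma(S\cup Y_2)\le2s$. Equation (4) now gives
$$2e(S,Y_i)\ge\kappa+\sigma(S)+\sigma(Y_i)-2s\qquad(i=1,2).$$
The two edge sets are disjoint subsets of $\delta(S)$, which has $\kappa+\sigma(S)$ edges. Hence they omit at most $2s$ of its edges, and $\sigma(Y_2)\le4s$. Let $R_2$ be the core of the $4s$-pair $(S,Y_2)$.

For $e_i\in R_i$, the edge set of the pair chosen for $e_i$ differs from $E(S,Y_i)$ in at most $16s$ edges, by Lemma 5(b). The result follows from (4). ∎

## 4 Approximation Algorithm and Its Tightness

The following proposition is the centre of the algorithm. It upgrades a network that already contains a constant number of copies of the edges to be added. The slack supplied by those copies absorbs the error in Lemma 4.

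**Proposition 1** *There are positive integers $C_0$ and $N_0$ with the following property. Let $N=2^\ell\ge N_0$. Let $P\le Q$ be integer vectors that are $N$-connected and $4N$-connected, respectively. For integers $\alpha\ge C_0+2$ and $\beta\ge C_0$, put*
$$W=Q-P,\qquad B=\alpha P+\beta Q,\qquad a=(\alpha+4\beta)N.$$
*One can construct random integer vectors $B=z_0\le z_1\le\dots\le z_{6N}=B+2W$ such that $z_t$ is always $(a+t-O(\sqrt\ell))$-connected, and*
$$\mathbb E[cz_t]\le cB+\big(t+O(\sqrt\ell)\big)\frac{cW}{3N}.$$

**Proof:** Apply Section 3 to $Z=P+Q$ with $\kappa=5N$, and regard $W$ as a set of edges of $Z$. A vector on the edges of $Z$ is read as a vector on $E$ by summing over parallel edges. The slack $\sigma(S)$ is the sum of the non-negative numbers $P(\delta(S))-N$ and $Q(\delta(S))-4N$. Consequently
$$|W(\delta(S))-3N|\le\sigma(S),\qquad (B+\tau W)(\delta(S))\ge a+3N\tau+C_0\sigma(S)\quad(0\le\tau\le2).\tag{5}$$

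*Step 1: The laminar family.* Take $\mathcal L$ and the vectors $h_S$ from Lemma 4. All members have slack at most $N/2$.

For each $A\in\mathcal L$ that has a child, call its children and its remaining single vertices its *parts*. Weight each part by the number of edges of $W\cap\delta(A)$ incident with it. Divide the parts into two nonempty groups, each of which is a single part or has at most two thirds of the total weight. To do so, isolate a part with at least one third of the weight if there is one; otherwise, collect parts until one third is reached. Add the union of each group to $\mathcal L$. This gives a laminar family $\mathcal L^+$.

Suppose $S$ is a child of $A$ in $\mathcal L$, and $A'$ is the union of its group. Then
$$W(\delta(A')\cap\delta(A))\le5N/2.\tag{6}$$
Indeed, if $A'\ne S$, the left side is at most $\frac23\cdot\frac72N$. If $A'=S$, it is at most
$$Q(\delta(S)\cap\delta(A))=\tfrac12\big(Q(\delta(S))+Q(\delta(A))-Q(\delta(A\setminus S))\big)\le\tfrac12\big(\tfrac92N+\tfrac92N-4N\big).$$

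*Step 2: A random schedule.* Let $\omega$ be the least power of two exceeding a sufficiently large constant multiple of $\ell$. We take $N_0$ large enough that $\omega\le N$ and $\kappa>160\ell$. We define nested sets $F_t\subseteq W$ for the multiples $t$ of $\omega$ in $[0,N]$, starting with $F_0=\emptyset$ and $F_N=W$.

Process the dyadic intervals $I=[t',t'']$ of length greater than $\omega$, longest first. Apply Lemma 3 to $\mathcal L^+$ and $F_{t''}\setminus F_{t'}$, obtaining $\xi_I$. Choose an independent uniform sign $\epsilon_I$. At the midpoint of $I$, take $F_{t'}$ together with the edges on which $\epsilon_I\xi_I=1$.

Put $D_t=[F_t]-\frac tN[W]$, so that $\|D_t\|_\infty\le1$. At the midpoint of $I$, this vector equals $\frac12(D_{t'}+D_{t''})+\frac12\epsilon_I\xi_I$. Therefore
$$D_t=\tfrac12\sum_I\Lambda_I(t)\,\epsilon_I\xi_I,$$
where $\Lambda_I$ is the tent function of height one on $I$. For fixed $t$, at most $\ell$ terms are nonzero. They are martingale differences, because $\xi_I$ depends only on the signs of longer intervals. Since $\frac12|h_S\xi_I|\le32$, we obtain
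$$\mathbb E[D_t]=0,\qquad |h_SD_t|\le32\ell,\qquad\mathbb E[(h_SD_t)^2]\le32^2\ell,\qquad|D_t(\delta(S))-h_SD_t|\le161\sigma(S).\tag{7}$$
Also, $|D_t(\delta(A))|\le9\ell/2$ for all $A\in\mathcal L^+$.

Call $F_{t+\omega}\setminus F_t$ the *window* at $t$. Its incidence vector is $\frac\omega N[W]+D_{t+\omega}-D_t$, so it contains each edge of $W$ with probability $\omega/N$. By (5) and (7), every window $F$ satisfies
$$\big||F\cap\delta(U)|-3\omega\big|=O(\ell)\qquad\text{whenever }\sigma(U)\le16\ell.\tag{8}$$
The constants in (8) and in the window estimates below do not depend on the choice of $\omega$.

*Step 3: Local estimates of the error.* Call the powers of four in $[\sqrt\ell,4\ell]$ *scales*. For a scale $s$ and an edge $e=uv$, let $\mathcal T_s(e)$ consist of the test shores from Lemma 6, the largest member of $\mathcal L$ containing $u$ but not $v$, and the largest containing $v$ but not $u$, when these exist. These at most seven sets do not depend on the random signs. Define
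$$\rho_s(e,t)=\sum_{U\in\mathcal T_s(e)}|h_UD_t|,\qquad g(e,t)=\max_s\ \max\{0,\ \rho_s(e,t)-s\}.$$
Using (7) and $\max\{0,\rho-s\}\le\rho^2/s$, we get
$$g(e,t)\le224\ell,\qquad\mathbb E[g(e,t)]\le\sum_s\frac{224^2\ell}{s}=O(\sqrt\ell).\tag{9}$$

We claim that there is an absolute constant $C_1$ as follows. For each shore $S$ with $\sigma(S)\le\ell$, there are sets $R_1,R_2\subseteq\delta(S)$ such that every window contains at least $\omega/4$ edges of each, and
$$|D_t(\delta(S))|\le C_1\big(\sqrt\ell+\sigma(S)\big)+g(e_1,t)+g(e_2,t)\qquad(e_1\in R_1,\ e_2\in R_2).\tag{10}$$
Let $s$ be the smallest scale with $s\ge\sigma(S)$. Then $s\le4(\sqrt\ell+\sigma(S))$.

*Case 1: $S\notin\mathcal L$.* By Lemma 4(b), we may take $R_1$ and $R_2$ from Lemma 6. That lemma and (7) give
$$|D_t(\delta(S))|\le O(s)+\rho_s(e_1,t)+\rho_s(e_2,t),$$
which implies (10). By (4) and (8), a window contains at least $3\omega/2-O(\ell)$ edges of the edge set of any $4s$-pair. At most $16s$ of them lie outside its core.

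*Case 2: $S\in\mathcal L$.* If $S$ has a parent $A$ in $\mathcal L$, let $R_1=R_2=\delta(S)\setminus\delta(A)$. Otherwise let $R_1=R_2=\delta(S)$. Every edge $e$ of this set has $S\in\mathcal T_s(e)$, so (10) holds. If there is no parent, the window bound follows from (8).

If there is a parent, take $A'$ as in (6). Then
$$2[\delta(A')\cap\delta(A)]=[\delta(A')]+[\delta(A)]-[\delta(A\setminus A')],$$
and all three sets on the right belong to $\mathcal L^+$. A window therefore contains at most $5\omega/2+O(\ell)$ edges of $\delta(A')\cap\delta(A)$, which includes $\delta(S)\cap\delta(A)$. By (8), it contains at least $\omega/2-O(\ell)$ edges of $R_1$.

Our choice of $\omega$ now proves the claim. If $\sigma(S)>\ell$, then (7) gives directly
$$|D_t(\delta(S))|\le193\,\sigma(S).\tag{11}$$
We take $C_1\ge193$ to be an integer and set $C_0=2C_1$.

*Step 4: Repair by future edges.* Run Step 2 twice independently, marking the runs by superscripts 1 and 2, and put
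$$y_t=B+[F^1_t]+[F^2_t]=B+\tfrac{2t}NW+D^1_t+D^2_t.$$
For $t<N$, let $u^1_t$ give weight $8g^1(e,t)/\omega$ to each edge $e$ in the window at $t$ of the *second* run. Define $u^2_t$ with the runs interchanged. By (9) and the choice of $\omega$, these weights are at most one. Hence
$$y_t\ \le\ w_t:=y_t+u^1_t+u^2_t\ \le\ y_{t+\omega}.\tag{12}$$

Suppose $\sigma(S)\le\ell$. Fix $i\in\{1,2\}$, and let $e_1$ and $e_2$ minimize $g^i(\cdot,t)$ over $R_1$ and $R_2$, respectively. The window bound gives
$$u^i_t(\delta(S))\ge2\max\{g^i(e_1,t),g^i(e_2,t)\}\ge g^i(e_1,t)+g^i(e_2,t).$$
Together with (5), (10) and (11), this shows that $w_t$ is $(a+6t-C_0\sqrt\ell)$-connected.

The runs are independent, so (9) gives
$$\mathbb E[cu^i_t]=\frac8\omega\sum_{e\in W}c_e\,\frac\omega N\,\mathbb E[g^i(e,t)]=O(\sqrt\ell)\,\frac{cW}N.$$
Moreover, $\mathbb E[cy_t]=cB+2t\,cW/N$.

Let $z_{6t}$ be a rounding of $w_t$, and let $z_{6N}=B+2W$. These vectors are nested by (12), and $z_0=B$ because $D^1_0=D^2_0=0$. Fill in the remaining indices using Lemma 2. This preserves the bound on expected cost and loses a further $O(\log\omega)=O(\sqrt\ell)$ in connectivity. ∎

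Proposition 1 cannot install the first copies of a new network. For those we use Lemma 2, whose loss is of order $\log k$. We arrange that any given $k$ falls in such a period with probability only $O(1/\sqrt{\log k})$. Fix $j_0\ge1$ with $4^{j_0}\ge N_0$.

**Input:** A complete graph with non-negative edge costs, and a horizon $K$.

**Output:** A random nested solution $H_1\le\dots\le H_K$.

**A0.** Find an optimal solution $x^*\le1$ of (1) and the incidence vector $T$ of a minimum spanning tree. Let $J$ exceed $\log_4K$ by a sufficiently large constant. Let $Z'_J$ be a rounding of $4^Jx^*$. For $j=J-1,\dots,j_0$, let $Z'_j$ be a rounding of $Z'_{j+1}/4$. Put $Z_j=Z'_j+4T$.

**A1.** Draw $\theta$ uniformly from $[1,2]$, and put $M_j=2C_0+2\lceil\theta\sqrt j\rceil$. Set $z_0=0$. For $j_0\le j<J$ and $i=C_0,C_0+2,\dots,M_j-C_0$, set
$$z_t=(M_j-i)Z_j+iZ_{j+1}\qquad\text{at }t=(M_j+3i)4^j.$$

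**A2.** For each $j$, fill the indices between consecutive values $i$ and $i+2$ by Proposition 1, with $N=4^j$, $P=Z_j$, $Q=Z_{j+1}$, $\alpha=M_j-i$ and $\beta=i$. These indices form *phase $j$*.

**A3.** Use Lemma 2 to fill the indices before phase $j_0$ and those between phases $j$ and $j+1$. The latter form *transition $j$*.

**A4.** For each $k\le K$, let $H_k$ be the first $k$-connected vector in $z_0,z_1,z_2,\dots$.

**Theorem 3** *Given a complete graph with non-negative edge costs and a horizon $K$, the algorithm above runs in time polynomial in the input size and $K$. It always returns a nested solution, and for each $k\le K$,*
$$\mathbb E[cH_k]\le\Big(k+O\big(\sqrt{\log(k+1)}\big)\Big)\lambda\le\left(1+O\!\left(\frac{\sqrt{\log(k+1)}}k\right)\right)opt_k.$$

**Proof:** By downward induction and Lemma 1, $Z'_j$ is $(4^j-4)$-connected, $cZ'_j\le4^j\lambda$, and $Z'_j\le Z'_{j+1}$. Boyd and Cameron [2, Lemma 3] show that $cT\le2\lambda$. Thus the $Z_j$ are nested, $Z_j$ is $4^j$-connected, and $cZ_j\le(4^j+8)\lambda$.

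Each vector $z_t$ defined in A1 is therefore $t$-connected and costs at most $(t+8M_j)\lambda$. We have $M_j\le M_{j+1}\le M_j+2$. The vector $M_jZ_{j+1}$ lies between the last vector of phase $j$ and the first of phase $j+1$. Hence the entire sequence is nested. Transition $j$ runs from
$$(4M_j-3C_0)4^j\qquad\text{to}\qquad(M_{j+1}+3C_0)4^{j+1},\tag{13}$$
so its length is $O(4^j)$. The initial interval has bounded length.

In A2 we have $cW/N=O(\lambda)$. Proposition 1 and Lemma 2 thus give, for every $\theta$ and $t\ge1$,
$$\mathbb E[cz_t\mid\theta]\le\Big(t+O\big(\sqrt{\log(t+1)}\big)\Big)\lambda.$$
They also show that $z_t$ is always $(t-O(\log(t+1)))$-connected, and that it is $(t-O(\sqrt{\log(t+1)}))$-connected unless $t$ lies in a transition.

Fix $k$. We can choose indices $k'=k+O(\sqrt{\log(k+1)})$ and $k''=k+O(\log(k+1))$, independently of the random choices, such that $z_{k''}$ is always $k$-connected and $z_{k'}$ is $k$-connected unless $k'$ lies in a transition. Our choice of $J$ ensures that these indices occur. Whether $k'$ lies in a transition depends only on $\theta$, so
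$$\mathbb E[cH_k]\le\Big(k+O\big(\sqrt{\log(k+1)}\big)+O(\log(k+1))\Pr[k'\text{ lies in a transition}]\Big)\lambda.$$

By (13), if $k'$ lies in transition $j$, then $|k'/4^{j+1}-M_j|\le3C_0+2$. This confines $\theta$ to an interval of length $O(1/\sqrt j)$. Transition $j$ also consists of indices of order $\sqrt j\,4^j$. Only a bounded number of values of $j$ are therefore possible, each of order $\log(k+1)$. The probability is thus $O(1/\sqrt{\log(k+1)})$, as required.

Finally, the number of indices and all multiplicities are polynomial in $K$, and it suffices to draw $\theta$ from a grid of mesh $1/J$. Every step therefore takes polynomial time. ∎

### 4.1 A Family of Examples

We now construct instances in which a cheap nested solution would give a very evenly distributed point set.

A *binary hierarchy* on $V$ is a laminar family that contains $V$, in which each member with more than one vertex is the disjoint union of two members.

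**Lemma 7** *If $x\ge0$ and $x(\delta(A))=2$ for every member $A\ne V$ of a binary hierarchy, then $x$ is 2-connected.*

**Proof:** We show $x(\delta(S))\ge2$ by induction on the number of members split by $S$. Let $A$ be a minimal such member, with children $X\subseteq S$ and $Y\subseteq V\setminus S$. If $A=V$, then $S=X$ and we are done.

Otherwise, any two of $X$, $Y$ and $V\setminus A$ are joined by edges of total weight one. Replacing $S$ by $S\cup Y$ or by $S\setminus X$ therefore does not increase the cut value. At least one of these sets is nonempty and proper, and it splits fewer members. ∎

**Theorem 4** *For every sufficiently large power of two $m$, there is a complete graph on $O(m\log m)$ vertices, with non-negative edge costs and $\lambda>0$, in which every nested solution with horizon at least $2m$ satisfies*
$$\frac1m\sum_{k=m+1}^{2m}(cH_k-opt_k)=\Omega\big(\sqrt{\log m}\big)\,\lambda.$$
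*Consequently, every random such solution has $\mathbb E[cH_k]\ge(1+\Omega(\sqrt{\log k}/k))\,opt_k$ for some $m<k\le2m$.*

**Proof:** We first construct a vector $x$ and a binary hierarchy as in Lemma 7. Edges of weight zero are omitted.

*The gadgets.* For a dyadic rational $\alpha\in(0,1]$, the gadget $\Gamma(\alpha)$ has its own binary hierarchy and three *ports* $a,b,o$. These are vertices to which outside edges of total weight $\alpha$, $1-\alpha$ and $1$ will be attached. Once they are attached, every member of the hierarchy, including the whole gadget, has cut value 2.

The gadget $\Gamma(1)$ consists of vertices $a$ and $o$ joined with weight 1, and needs no port $b$. Given $\Gamma(\alpha)$, put $s=\alpha/2$ and add vertices $u_1,u_2,v_1,v_2$ with the following edges.

| edge | $u_1u_2$ | $v_1v_2$ | $u_1v_1$ | $u_2v_2$ | $au_1$ | $av_1$ | $bu_2$ |
|---|---|---|---|---|---|---|---|
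| weight | $1$ | $1$ | $1-s$ | $s$ | $s$ | $s$ | $1-2s$ |

The new ports are $a'=u_2$, $b'=v_2$ and $o$. The new members of the hierarchy are the four singletons, $\{u_1,u_2\}$, $\{v_1,v_2\}$, the set $U=\{u_1,u_2,v_1,v_2\}$, and the whole gadget. With outside weights $s$, $1-s$ and $1$, each has cut value 2. This defines $\Gamma(s)$, and interchanging $a'$ and $b'$ gives $\Gamma(1-s)$. In this way we obtain $\Gamma(t/m)$ with $O(\log m)$ vertices for $1\le t\le m$.

*The graph.* Take disjoint gadgets $\Gamma_t=\Gamma(t/m)$, with ports $a_t,b_t,o_t$, and three further vertices $o_{-1},o_0,v^*$. Give weight 1 to $o_{-1}o_0$ and to $o_mv^*$. For $1\le t\le m$, add

- the edge $o_{t-1}a_t$, of weight $t/m$;
- the edge $o_{t-2}b_t$, of weight $1-t/m$;
- the edge $f_t=o_{t-2}v^*$, of weight $1/m$.

Every port receives its prescribed weight, and the three extra vertices have weighted degree 2. Put $S_{-1}=\{o_{-1}\}$, $S_0=\{o_{-1},o_0\}$ and $S_t=S_{t-1}\cup\Gamma_t$. The weight between $S_{t-1}$ and $\Gamma_t$ is one, so each $S_t$ has cut value 2. These sets, the singletons, $V$, and the gadget hierarchies form a binary hierarchy $\mathcal H$. By Lemma 7, $x$ is 2-connected.

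*Short representations.* Restrict all edge sets to the support of $x$. For a vector $w$ on this support, let $\|w\|_*$ be the least value of $\sum|\beta_A|$ over representations $w=\sum_{A\in\mathcal H\setminus\{V\}}\beta_A[\delta(A)]$, and infinity if there is none. If $A$ has children $X$ and $Y$, then $[E(X,Y)]$ and $[\delta(X)\cap\delta(A)]$ have norm at most $3/2$.

Let $\pi_a$ and $\pi_b$ be the incidence vectors of the edges leaving a gadget at its ports $a$ and $b$. We claim that their norms are bounded by an absolute constant. This holds for $\Gamma(1)$. For the inductive step, write $w\equiv w'$ if $\|w-w'\|_*$ is at most an absolute constant. The preceding observation gives
$$[u_1u_2]\equiv0,\qquad[v_1v_2]\equiv0,\qquad[u_1v_1]+[u_2v_2]\equiv0,\qquad\pi_{a'}+\pi_{b'}\equiv0.$$
The last of these uses the child $U$ of the whole gadget. The cuts of $u_1$, $v_1$ and $v_2$ then give
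$$2[u_1v_1]+\pi_a\equiv0,\qquad[u_2v_2]+\pi_{b'}\equiv0.$$
Thus $\pi_{a'}\equiv\pi_a/2$ and $\pi_{b'}\equiv-\pi_a/2$. Each step halves the norm and adds a constant, which proves the claim.

For $1\le t\le m$,
$$[\{f_1,\dots,f_t\}]=[\delta(S_{t-2})\cap\delta(S_{t-1})]-\pi_{b_t},$$
where $\pi_{b_m}=0$. We may therefore write $[\{f_1,\dots,f_t\}]=\sum_A\beta^t_A[\delta(A)]$ with $\sum_A|\beta^t_A|=O(1)$.

*The costs.* Put
$$y_A=|\beta^m_A|+\frac1m\sum_{t=1}^m|\beta^t_A|.$$
An edge $e$ in the support of $x$ gets cost $\sum_{A:e\in\delta(A)}y_A$. Every other edge gets cost $(m^2+1)\sum_Ay_A$. Then $x/2$ and $y$ are primal and dual solutions of (1) of equal value. Hence $\lambda=\sum_Ay_A$, which is positive and $O(1)$.

Consider a nested solution. Let $\eta_k=cH_k-k\lambda\ge0$, and let $\bar\eta$ be the average of $\eta_k$ over $m<k\le2m$. We show that $\bar\eta=\Omega(\sqrt{\log m})\lambda$. If $H_{2m}$ uses an edge outside the support of $x$, then $\bar\eta\ge m\lambda$. So assume it does not, and assume also that $\bar\eta\le m/100$.

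Define
$$\Delta_k(t)=H_k(\{f_1,\dots,f_t\})-\frac{kt}{2m}=\sum_A\beta^t_A\big(H_k(\delta(A))-k\big).$$
Each $H_k(\delta(A))-k$ is non-negative, and so
$$\eta_k=\sum_Ay_A\big(H_k(\delta(A))-k\big)\ \ge\ |\Delta_k(m)|+\frac1m\sum_{t=1}^m|\Delta_k(t)|.\tag{14}$$

*The point set.* Choose $k_0\in(m,5m/4]$ and $k_1\in(7m/4,2m]$ with $\eta_{k_0},\eta_{k_1}\le4\bar\eta$, and put $n=k_1-k_0\ge m/2$. Divide the unit square into an $m\times n$ grid. For each copy of $f_t$ in $H_{k_0+i}-H_{k_0+i-1}$, $1\le i\le n$, place a new point in the interior of cell $(t,i)$. This is where nestedness is used.

The box $[0,t/m]\times[0,i/n]$ contains exactly
$$\frac{it}{2m}+\Delta_{k_0+i}(t)-\Delta_{k_0}(t)$$
points. By (14), the total number $p$ of points satisfies $|p-n/2|\le8\bar\eta$, so $p=\Theta(m)$. At the grid point $(t/m,i/n)$, the integrand of Theorem 2 is at most $|\Delta_{k_0+i}(t)|+|\Delta_{k_0}(t)|+8\bar\eta$. By (14), its average over the grid is $O(\bar\eta)$.

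Within a cell, monotonicity bounds the integrand by the sum of its values at the lower left and upper right corners, plus $p(1/m+1/n)=O(1)$. The integral is therefore $O(\bar\eta+1)$. Theorem 2 gives $\bar\eta=\Omega(\sqrt{\log m})$, and hence $\bar\eta=\Omega(\sqrt{\log m})\lambda$.

Finally, Lemma 1 gives $opt_k\le(k+3)\lambda$, which proves the first assertion. Taking expectations proves the second. ∎

## 5 Application to Cumulative Cost and Steiner Multi-kEC

If every link is paid for in each period during which it is present, the cost of a plan is $\sum_{k\le K}cH_k$. For this objective, the tight bound holds for deterministic plans.

**Corollary 1** *The supremum, over instances with $\lambda>0$, of*
$$\min_{H_1\le\dots\le H_K}\ \frac{\sum_{k=1}^KcH_k}{\sum_{k=1}^Kopt_k},$$
*where the minimum is over nested solutions, is $1+\Theta(\sqrt{\log K}/K)$ as $K\to\infty$.*

**Proof:** The denominator is $\Theta(K^2\lambda)$. By Theorem 3, some outcome of the algorithm has a numerator exceeding it by only $O(K\sqrt{\log K})\lambda$. For the lower bound, apply Theorem 4 with the largest power of two $m\le K/2$. ∎

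In Steiner multi-kEC, only the vertices of a given terminal set need to be pairwise $k$-edge connected.

**Corollary 2** *For a fixed terminal set, Theorem 3 also holds for Steiner multi-kEC, with $\lambda$ and $opt_k$ defined for that problem. The order of its guarantee is again best possible.*

**Proof:** Form the complete graph on the terminals, with shortest-path costs. By [2, Proposition 3], which rests on the parsimonious property of [5], the LP value is unchanged. Run the algorithm there, and replace every copy of an edge by a fixed shortest path. This preserves cost, terminal connectivity and nestedness. The lower bound is the case in which every vertex is a terminal. ∎

It remains open whether every instance has one nested solution satisfying $cH_k\le(k+O(\sqrt{\log(k+1)}))\lambda$ for all $k$ simultaneously.
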